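\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title[Matrix polynomials of arbitrary rank]{Matrix Polynomials of Arbitrary
Rank Perturbed by Wigner and Elliptic Matrices}
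\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the sum of a deterministic matrix polynomial of arbitrary rank, with
polynomially bounded coefficients, and a random polynomial built from
independent Wigner, i.i.d.\ or elliptic matrices with equal off-diagonal
variances and bounded moments. We describe a deterministic set which with high
probability contains no eigenvalue, prove an isotropic limit law for the
resolvent on it, and count the eigenvalues inside any Jordan curve lying in it.
Up to a factor $N^\tau$, the main inequality defining the set is necessary for
the accompanying asymptotics of two Schatten norms of the resolvent. The rate is
attained by complex Gaussian ensembles. For Wigner matrices, the admissible rank
in the resolvent formula of Pagacz and Wojtylak rises from $N^{1/2-\eps}$ to
$N^{1-\eps}$, and a self-consistent formula needs no bound on the rank.
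\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Motivation}
Pagacz and Wojtylak \cite{PW} described how a limit law for the resolvent of a
random matrix polynomial changes when a deterministic polynomial
$P_NC_N(z)Q_N$ of rank $n$ is added. Their main result
\cite[Theorem 11]{PW} assumes that the unperturbed resolvent is approximated
entrywise by a matrix $M_0$ with a rate $\Psi$, that $P_N,Q_N$ are sparse and
bounded, that $C_N$ is invertible, and that $n\Psi=O(N^{-\alpha})$. The Woodbury
formula then gives a limit law for the sum, with the rate
$N^\alpha n\Psi\norm{M_0}^2$, on the set where
$K_N=C_N^{-1}+Q_NM_0P_N$ satisfies $\norm{K_N^{-1}}<N^{\alpha'}$, with
$\alpha'<\alpha$.

For a Wigner matrix $\Psi$ is at best of order $N^{-1/2}$. Thus the rank has to
stay below $N^{1/2}$, and the rate deteriorates as the rank grows. The
restriction cannot be removed if nothing but a limit law is known
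(Remark~\ref{blackbox}). We show that it disappears once the independence of the
entries is used. We also treat non-symmetric random coefficients, a direction
proposed in \cite{PW}.

\subsection*{The results}
Write $\av Y=N^{-1}\tr Y$. Let $X$ be an elliptic matrix with correlation $\rho$,
$|\rho|\le1$. Its off-diagonal entries have variance $1/N$, and all moments of
the entries of $\sqrt NX$ are bounded (Definition~\ref{elliptic}). Wigner
matrices have $\rho=1$ and i.i.d.\ matrices have $\rho=0$. At one value of the
spectral parameter our main result reads as follows.

\medskip
{\it Let $B$ be any deterministic matrix, and suppose that $M$ satisfies
$M^{-1}=B-\rho\av MI$ and $\beta:=1-\av{MM^*}>0$. Assume that, for a fixed
$\tau>0$,
\begin{equation}\label{criterion}
\Delta:=\av{(MM^*)^2}+2\RE\frac{\rho\av{M^2M^*}^2}{1-\rho\av{M^2}}
\ \le\ N^{1-\tau}\beta^2 .
\end{equation}
Then $X+B$ is invertible with high probability, and for deterministic $u,v$
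$$
\big|u^*\big((X+B)^{-1}-M\big)v\big|\prec
\frac{\norm{M^*u}\,\norm{Mv}}{\sqrt{N\beta}} .
$$}

The notation is explained in {\bf Section \ref{sP}}. In {\bf Section \ref{sM}}
we prove this statement for matrix polynomials, simultaneously in the spectral
parameter ({\bf Theorem \ref{main}}). We also find the asymptotics of
$\av{GG^*}$ and $\av{(GG^*)^2}$, where $G$ is the resolvent. These asymptotics
are impossible if $\Delta\ge2N\beta^2$, so \eqref{criterion} is sharp for them up
to the factor $N^\tau$. The rate is attained by complex Gaussian matrices
({\bf Proposition \ref{sharp}}). {\bf Theorem \ref{count}} counts eigenvalues.

{\bf Section \ref{s3}} returns to the setting of \cite{PW}.
{\bf Theorem \ref{lowrank}} proves the formula of that paper for Wigner matrices
without sparsity. At a fixed distance from $[-2,2]$ and from the poles of the
formula, it allows $n\le N^{1-\eps}$ and gives the rate $N^{-1/2}+n/N$.
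{\bf Theorem \ref{outlier}} treats an isolated, supercritical eigenvalue of a
perturbation of any rank, with bounded Laurent coefficients of the resolvent.
If its multiplicity is $k\le N^{1-\eps}$ and its Jordan blocks have size at most
$p$, it produces exactly $k$ outliers, with the rate $(k/N)^{1/(2p)}$.
{\bf Section \ref{s4}} contains examples.

\subsection*{Relation to existing results}
For Hermitian matrices, isotropic local laws are proved in \cite{BEKYY}, also
with deformations of full rank \cite{KY}. Hermitian perturbations of growing rank
are studied in \cite{Huang}. Non-Hermitian perturbations of bounded rank of Wigner
matrices are treated in \cite{OW,Rochet,PW}, and the critical rank one case in
\cite{DE,FKP}. For elliptic matrices, perturbations of bounded rank are treated
in \cite{OR,Han}, and the local law in the bulk is proved in \cite{AK}. Resolvent
estimates for weakly non-Hermitian matrices appear in \cite{Osman}.

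For i.i.d.\ matrices, deformations of full rank are handled at a fixed distance
from the spectrum in \cite{BC,BBCC}. The spectral radius is located on the scale
$N^{-1/2+\eps}$ in \cite{AEK}. The closest result to ours is \cite{CCEJ}. For
i.i.d.\ matrices and under regularity assumptions on the deformation, it excludes
outliers down to the fluctuation scale and shows that each component of the
spectrum contains a deterministic number of eigenvalues. For a class of monic
random polynomials with Gaussian coefficients, outliers at a fixed distance are
excluded in \cite{SZ}. The equation for $M$ and the condition $\beta>0$ are known
from free probability \cite{Zhong,HH}; see also \cite{BP}.

To our knowledge, the criterion \eqref{criterion} is new, and so is a limit law on
these scales for Wigner or elliptic matrices with a general non-normal
deformation. Our estimates are uniform up to $|\rho|=1$, and they allow $\norm M$
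to be almost as large as $\sqrt N$.

The proof uses two known tools: the method of characteristics \cite{SW,CES} and
the cumulant expansion \cite{KKP}. We apply them directly to the non-Hermitian
resolvent, and use no earlier local law. What makes this possible is
Lemma~\ref{ward}, which bounds the norm of a matrix by a quantity that the
characteristics preserve up to scaling.

\subsection*{The outcome}
For the ensembles considered here we obtain:
\begin{itemize}
\item a limit law for the resolvent with no assumption on the rank, sparsity or
normality of the deterministic part;
\item one criterion which yields the Hermitian scales $N^{-1}$ and $N^{-2/3}$,
the non-Hermitian scale $N^{-1/2}$, and the scales of outliers.
\end{itemize}
We do not treat variance profiles or sample covariance matrices, which the
abstract theorem of \cite{PW} covers for small rank. Near $\pm2$, our version of
that theorem stops at the local eigenvalue spacing.

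\section{Preliminaries}\label{sP}

\subsection{Linear algebra}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the
Frobenius norm, and $\norm\cdot_{\max}$ for the largest modulus of an entry.
Scalars are identified with multiples of $I$. The eigenvalues of a matrix
polynomial are the zeros of its determinant, counted with multiplicity.

For $Y\in\Comp^{N\times N}$ and $r\in\Comp$ with $s:=1-|r|\av{YY^*}>0$, put
$$
\cD(Y,r)=\av{(YY^*)^2}+2\RE\frac{r\av{Y^2Y^*}^2}{1-r\av{Y^2}} .
$$
Since $|\av{Y^2}|\le\av{YY^*}$ and
$|\av{Y^2Y^*}|^2\le\av{(YY^*)^2}\av{YY^*}$, we have
\begin{equation}\label{crude}
\cD(Y,r)\le 2s^{-1}\av{(YY^*)^2}.
\end{equation}
For the resolvent $Y$ of a Hermitian matrix at a non-real point, $YY^*$ is a
multiple of $Y-Y^*$. The next lemma is our substitute for this identity.

\begin{lemma}\label{ward}
With $s>0$ as above and $\cD=\cD(Y,r)$,
$$
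\av{(YY^*)^2}\le\frac{4\cD}s,\qquad
\norm Y^2\le2\sqrt{N\cD}+\frac{2|r|\cD}s,\qquad
\Big|\frac{r\av{Y^2Y^*}}{1-r\av{Y^2}}\Big|^2\le\frac{|r|\cD}s .
$$
\end{lemma}

\begin{proof}
Replacing $(Y,r)$ by $(e^{\ii\phi}Y,e^{-2\ii\phi}r)$, we may assume $r\ge0$. Put
$c=\av{Y^2Y^*}$ and $\omega=1-r\av{Y^2}$. As $\RE\omega\ge s$, we can write
$c=w-\ii x\omega$ with real $w,x$. The matrix $E=YY^*-\ii rx(Y-Y^*)$ is Hermitian.
Using $\IM c=-x\RE\omega$, we find
\begin{align*}
\av{E^2}&=\av{(YY^*)^2}-2rx^2\RE\omega-2rx^2s,\\
2\RE(rc^2/\omega)&=2rw^2|\omega|^{-2}\RE\omega-2rx^2\RE\omega .
\end{align*}
Therefore
$$
\cD\ge\av{E^2}+2rs\big(x^2+w^2|\omega|^{-2}\big).
$$
The three claims now follow, respectively, from
$\av{(YY^*)^2}\le2\av{E^2}+8r^2x^2\av{YY^*}$, from
$\norm Y^2\le\norm E_F+2r|x|\norm Y$, and from
$|c/\omega|^2\le2(x^2+w^2|\omega|^{-2})$.
\end{proof}

To compare two values of $\cD$ we use the following identity, in which
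$\zeta=rc'/(1-rb')$:
\begin{equation}\label{compare}
\frac{rc^2}{1-rb}-\frac{rc'^2}{1-rb'}
=2\zeta(c-c')+\zeta^2(b-b')+\frac{r\big(c-c'+\zeta(b-b')\big)^2}{1-rb}.
\end{equation}
It follows by squaring $rc=\zeta(1-rb)+r(c-c'+\zeta(b-b'))$.

\begin{definition}
Let $B\in\Comp^{N\times N}$ and $|\rho|\le1$. An invertible matrix $M$ is a
\emph{stable solution} for $(B,\rho)$ if $M^{-1}=B-\rho\av M$ and $\av{MM^*}<1$.
\end{definition}

\begin{lemma}\label{unique}
Let $M,M'$ be stable solutions for $(B,\rho)$ and $(B',\rho')$, and let
$\beta=1-\av{MM^*}$. Then
$\norm{M-M'}\le3N\beta^{-1}(\norm{B-B'}+|\rho-\rho'|)$. In particular, a stable
solution is unique if it exists.
\end{lemma}

\begin{proof}
Put $E=B'-B+(\rho-\rho')\av{M'}$. Then $M-M'=MEM'+\rho\av{M-M'}MM'$. Since
$|\av{MEM'}|\le\norm E$ and $|\av{MM'}|\le1-\beta/2$, taking the trace gives
$|\av{M-M'}|\le2\norm E/\beta$. Now use $\norm M,\norm{M'}\le\sqrt N$.
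\end{proof}

\subsection{Probability theory}
An event holds \emph{with high probability} if, for every $D>0$, its probability
is at least $1-N^{-D}$ for large $N$. We write $\xi\prec\eta$, or
$\xi=O_\prec(\eta)$, if $|\xi|\le N^\eps\eta$ with high probability for every
$\eps>0$. As in \cite{PW}, such a bound is \emph{simultaneous} in a parameter if
one event serves for all its values. The symbol $\lesssim$ hides a constant
independent of $N$, and $N$ is always large.

\begin{definition}\label{elliptic}
A random $N\times N$ matrix $X$ is \emph{elliptic with correlation} $\rho$ if the
variables $X_{ii}$ and the pairs $(X_{ij},X_{ji})$, $i<j$, are independent and
centred,
$$
\Ex|X_{ij}|^2=\frac1N,\qquad \Ex X_{ij}X_{ji}=\frac\rho N\qquad(i\ne j),
$$
and $\Ex|\sqrt NX_{ij}|^p\le C_p$ for all $i,j,p$, with $C_p$ independent of $N$.
A \emph{Wigner matrix} is a Hermitian elliptic matrix.
\end{definition}

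The correlation may depend on $N$. The entries may be real or complex, and need
not be identically or continuously distributed.

We use the cumulant expansion (cf.\ \cite{KKP}) in the following form. Let $\xi$
be a centred random vector in $\Real^l$, and let $\phi$ be smooth with bounded
derivatives. Then
\begin{multline}\label{cumulant}
\Ex\,\xi\cdot\nabla\phi(\xi)=\sum_{k=2}^{q-1}\frac1{(k-1)!}
\sum_{a_1,\dots,a_k}\operatorname{cum}(\xi_{a_1},\dots,\xi_{a_k})\,
\Ex\,\partial_{a_1}\cdots\partial_{a_k}\phi(\xi)\\
+O_{l,q}\big(\Ex\norm\xi^q\,\sup\norm{\nabla^q\phi}\big).
\end{multline}
Indeed, for polynomials of degree less than $q$ this is the moment--cumulant
recursion, with no remainder. The general case follows from Taylor's theorem and
H\"older's inequality.

\section{Main results}\label{sM}

\subsection{The resolvent}
Fix $\tau,\kappa>0$. We assume the following.
\begin{enumerate}
\item[(a1)] $X_N(z)=\sum_{j=1}^d\varphi_j(z)X^{(j)}$, where $d$ and the scalar
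polynomials $\varphi_j$ are fixed, and the $X^{(j)}$ are independent elliptic
matrices with correlations $\rho_j$.
\item[(a2)] $B_N(z)\in\Comp^{N\times N}[z]$ is deterministic, has bounded degree,
and has coefficients of norm at most $N^\kappa$.
\end{enumerate}
Put $\sigma(z)^2=\sum_j|\varphi_j(z)|^2$ and
$\varrho(z)=\sum_j\rho_j\varphi_j(z)^2$. Where $\sigma(z)>0$, let $M=M_N(z)$ be the
solution, if there is one, of
$$
M^{-1}=B_N(z)-\varrho(z)\av M,\qquad \beta(z):=1-\sigma(z)^2\av{MM^*}>0 .
$$
Thus $\sigma M$ is the stable solution for $(B_N/\sigma,\varrho/\sigma^2)$. Let
$\Delta(z)=\cD(\sigma M,\varrho/\sigma^2)$ and
$$
\bS_N=\big\{z:\ |z|\le N^\kappa,\ \sigma(z)\ge N^{-\kappa},\ M_N(z)\text{ exists},\
\Delta(z)\le N^{1-\tau}\beta(z)^2\big\}.
$$

\begin{theorem}\label{main}
Assume {\rm(a1)} and {\rm(a2)}. With high probability $X_N(z)+B_N(z)$ has no
eigenvalue in $\bS_N$. For deterministic $u,v\in\Comp^N$, the resolvent
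$G=(X_N(z)+B_N(z))^{-1}$ satisfies, simultaneously in $z\in\bS_N$,
\begin{gather}
|u^*(G-M)v|\prec\frac{\sigma\norm{M^*u}\,\norm{Mv}}{\sqrt{N\beta}},\qquad
\sigma|\av{G-M}|\prec\frac{\sqrt\Delta}{N\beta^{3/2}},\label{iso}\\
\begin{split}
\sigma^2\av{GG^*}&=\frac{1-\beta}{\beta}\big(1+O_\prec(N^{-\tau/4})\big),\\
\sigma^4\av{(GG^*)^2}&=\frac{\Delta}{\beta^4}\big(1+O_\prec(N^{-\tau/4})\big).
\end{split}\label{schatten}
\end{gather}
The estimates are uniform in $u,v$ and $B_N$.
\end{theorem}

Taking coordinate vectors for $u,v$ gives a limit law in the maximum norm, as in
\cite{PW}. We first prove the theorem at one point.

\begin{proposition}\label{path}
Let $X$ be elliptic with correlation $\rho$, and let $M$ be a stable solution for
$(B,\rho)$. Put $\beta=1-\av{MM^*}$ and $\Delta=\cD(M,\rho)$, and assume
$\Delta\le N^{1-\tau}\beta^2$. Then $\beta\ge1/N$, and for each $t\in[0,1]$, with
high probability,
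$$
\big\Vert\big(M^{-1}+t\rho\av M+\sqrt t\,X\big)^{-1}\big\Vert\lesssim N .
$$
Moreover $G=(X+B)^{-1}$ satisfies \eqref{iso} and \eqref{schatten} with
$\sigma=1$. All bounds are uniform in $t,B,\rho,u,v$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$ and $H\in\Comp^{N\times N}$ let
$$
G=G(t,H)=(M^{-1}+t\rho\av M+H)^{-1}.
$$
Then $G(0,0)=M$ and $G(1,X)=(X+B)^{-1}$. We show that a family of functions of
$(t,H)$ stays bounded along $H=\sqrt tX$.

\smallskip
\emph{I: The functions.} Consider the five traces
$$
g=\av G,\quad b=\av{G^2},\quad L=\av{GG^*},\quad c=\av{G^2G^*},\quad
Q=\av{(GG^*)^2},
$$
of degrees $n=1,2,2,3,4$. Let $g_0,b_0,L_0,c_0,Q_0$ be their values at $G=M$. Put
$\beta_t=1-tL_0$ and $\omega_t=1-t\rho b_0$, and define
$$
g_t=g_0,\quad b_t=\frac{b_0}{\omega_t},\quad L_t=\frac{L_0}{\beta_t},\quad
c_t=\frac{c_0}{\beta_t^2\omega_t},\quad
Q_t=\frac1{\beta_t^4}\Big(Q_0+2\RE\frac{t\rho c_0^2}{\omega_t}\Big).
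$$
Note that $|b_t|\le L_t\le1/\beta_t$ and $\beta_t\ge\max(\beta,1-t)$.
Differentiation gives
\begin{equation}\label{ode}
\dot b_t=\rho b_t^2,\quad \dot L_t=L_t^2,\quad \dot c_t=(2L_t+\rho b_t)c_t,\quad
\dot Q_t=4L_tQ_t+2\RE(\rho c_t^2).
\end{equation}
For each of the five traces $w$ we write $\delta w=w-w_t$.

Lemma~\ref{ward} gives $L_0^2\le Q_0\le4\Delta/\beta\le4N^{1-\tau}\beta$. Hence
$\Delta>0$, $\beta\ge1/N$, and $\int_0^1\beta_t^{-1}dt\lesssim\log N$. Fix
$0<\eps\le\tau/40$ and put
$$
h=\sqrt{N\Delta},\qquad \psi=\sqrt{\frac h{N\beta}},\qquad
\Lambda=\frac{\sqrt h}{\beta_t},\qquad\theta=N^\eps .
$$
Then $\psi\le N^{-\tau/4}\le\theta^{-10}$, and
\begin{equation}\label{scales}
\frac\Delta\beta=\psi^2h,\qquad \frac{\Delta}{\beta_t^4}=\frac{\Lambda^4}N,\qquad
\frac{\Lambda^2}N=\frac{\psi^2\beta}{\beta_t^2}\le\frac{\psi^2}{\beta_t}.
\end{equation}
The other two bounds of Lemma~\ref{ward} give
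\begin{equation}\label{Mbounds}
\norm M\le2\sqrt h,\qquad |\rho c_0/\omega_1|\le\psi\sqrt h .
\end{equation}

We may assume $u,v\ne0$. Let $x$ range over $u,e_1,\dots,e_N$, rescaled so that
$\norm{M^*x}=1$. Let $y$ range over $v,e_1,\dots,e_N$, rescaled so that
$\norm{My}=1$. The letters $\xi,\eta$ stand for any of the vectors $Gy$ and $G^*x$.
Let $\cF$ consist of the $O(N^2)$ functions
$$
\text{(F1)}\ \ \frac{N\,\delta w}{\theta^n\psi\Lambda^n},\qquad
\text{(F2)}\ \ \frac{\sqrt{N\beta}}\theta\,x^*(G-M)y,\qquad
\text{(F3)}\ \ \frac{\beta_t\norm\xi^2-1}{\theta\psi},
$$
where $n$ is the degree of $w$. They all vanish at $(0,0)$. Let $\Omega$ be the
set of $(t,H)$ at which $G$ exists and $|f|\le1$ for all $f\in\cF$. Steps II--IV
are deterministic and take place on $\Omega$.

\smallskip
\emph{II: Bounds on $G$.} By \eqref{scales},
\begin{equation}\label{dL}
|\delta L|,\ |\delta b|\le\theta^2\psi^3\beta/\beta_t^2 .
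\end{equation}
In particular $L\le2/\beta_t$. Put $r=(1-t)\rho$, so that $|r|\le\beta_t$. Since
$1-(1-t)L_t=\beta/\beta_t$, we get $1-|r|L\ge\beta/(2\beta_t)$. From
$1-rb_t=\omega_1/\omega_t$ and
$t/\omega_t+(1-t)/(\omega_t\omega_1)=1/\omega_1$ we obtain
$$
Q_t+2\RE\frac{rc_t^2}{1-rb_t}=\frac\Delta{\beta_t^4}=\frac{\Lambda^4}N,\qquad
\zeta:=\frac{rc_t}{1-rb_t}=\frac{(1-t)\rho c_0}{\beta_t^2\omega_1}.
$$
By \eqref{Mbounds}, $|\zeta|\le\psi\Lambda$. So \eqref{compare} and (F1) yield
$$
\Big|\cD(G,r)-\frac{\Lambda^4}N\Big|\lesssim
\frac{\theta^4\psi\Lambda^4}N+\frac{\beta_t^2}\beta\cdot
\frac{\theta^6\psi^2\Lambda^6}{N^2}
=(\theta^4\psi+\theta^6\psi^4)\frac{\Lambda^4}N .
$$
Thus $\cD(G,r)\le2\Lambda^4/N$. Lemma~\ref{ward}, applied to $(G,r)$, now gives
\begin{equation}\label{Gnorm}
\norm G\lesssim\Lambda,\qquad Q\lesssim\psi^2\Lambda^2/\beta_t .
\end{equation}

A \emph{word of length} $n$ is a product of $n$ factors, each equal to $G$ or
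$G^*$. By (F3), $\norm\xi^2\le2/\beta_t$. Together with \eqref{Mbounds}, this shows
that the rows of $G$ and $G^*$ have norm $\lesssim\sqrt{h/\beta_t}$. By (F2) and
\eqref{Mbounds}, the coordinates of $\xi$ have modulus at most
$1+2\theta\psi\le2$. Hence, for a word $Y$ of length $n\ge0$,
\begin{equation}\label{vectors}
\norm{Y\xi}\lesssim\Lambda^n\beta_t^{-1/2},\qquad
\norm{Y\xi}_{\max}\lesssim\Lambda^n .
\end{equation}
Taking $\xi$ proportional to $Ge_j$ or $G^*e_j$, we see that a word of length
$n\ge1$ satisfies $|Y_{ij}|\lesssim\Lambda^{n-1}\mu_j$, where
$\mu_j=\norm{Me_j}+\norm{M^*e_j}$. Here $\mu_j\le4\sqrt h\le4\psi\sqrt N$ and
$\sum_j\mu_j^2\le4N$. Define
$$
[Y]=N^{-1/2}\max\big(\norm Y_{\max},\ \beta_t^{1/2}\norm Y_F\big).
$$
Since $\norm G_F^2=NL$, every word of length $n\ge1$ satisfies
\begin{equation}\label{words}
\norm Y_{\max}\lesssim\psi\sqrt N\Lambda^{n-1},\qquad
\sum_i|Y_{ii}|^2\lesssim N\Lambda^{2n-2},\qquad [Y]\lesssim\Lambda^{n-1}.
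\end{equation}
A word of length two has squared Frobenius norm at most $NQ$, by H\"older's
inequality. Therefore, for $n\ge2$,
\begin{equation}\label{long}
[Y]\lesssim\psi\Lambda^{n-1},\qquad |\av Y|\lesssim\Lambda^{n-2}/\beta_t .
\end{equation}
Finally, if the words $Y',Y''$ have total length $n\ge0$, then \eqref{vectors}
gives
\begin{equation}\label{rankone}
[Y'\xi\eta^*Y'']\lesssim\Lambda^n(N\beta_t)^{-1/2}.
\end{equation}

\smallskip
\emph{III: Derivatives.} Differentiation with respect to $H$ in a direction $Z$
replaces $G$ by $-GZG$ and $G^*$ by $-G^*Z^*G^*$. So a derivative of $f\in\cF$ in
directions $Z_1,\dots,Z_k$ is a sum of boundedly many terms
\begin{equation}\label{term}
\nu\tr(Y_1Z_1'\cdots Y_kZ_k'),\qquad\text{with}\quad
|\nu|\,[Y_1]\prod_{j=2}^k\Lambda^{n_j-1}\lesssim\theta^{-1}.
\end{equation}
Here the $Z_j'$ are the directions or their adjoints in some order, $\nu$ is a
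scalar, and $Y_2,\dots,Y_k$ are words of lengths $n_j\ge1$. We check the bound in
\eqref{term} for each type.
\begin{itemize}
\item For (F1), $|\nu|=(\theta^n\psi\Lambda^n)^{-1}$ and all $Y_j$ are words, of
total length $n+k$. One of them has length at least two. We move it cyclically to
the first place and use \eqref{long}.
\item For (F2), $|\nu|=\sqrt{N\beta}/\theta$, $Y_1=Gyx^*G$, and the other $Y_j$
equal $G$. We use \eqref{rankone}.
\item For (F3), $|\nu|=\beta_t/(\theta\psi)$ and $Y_1=Y'\xi\xi^*Y''$. The words
$Y',Y'',Y_2,\dots,Y_k$ have total length $k$. We use \eqref{rankone} and
$\Lambda(N\beta_t)^{-1/2}\le\psi/\beta_t$.
\end{itemize}

Let $|\partial_{ij}^kf|$ denote $N^{-k/2}$ times the largest modulus of a partial
derivative of order $k$ with respect to the real and imaginary parts of $H_{ij}$
and $H_{ji}$. We claim that
\begin{equation}\label{deriv}
\begin{gathered}
\max_{i,j}|\partial_{ij}^kf|\lesssim\theta^{-k},\qquad
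\sum_{i,j}|\partial_{ij}^kf|^2\lesssim\frac1{\theta^2\beta_t}\qquad(k\ge1),\\
\sum_{i,j}|\partial_{ij}^kf|\lesssim\frac1{\theta\beta_t}\qquad(k\ge3).
\end{gathered}
\end{equation}
For these derivatives each $Z_l'$ is a unimodular multiple of $e_ie_j^*$ or
$e_je_i^*$. So $N^{-k/2}$ times the term \eqref{term} is $O(\theta^{-1})$ times a
product of one entry of each of the matrices
$$
\frac{Y_1}{\sqrt N\,[Y_1]},\quad \frac{Y_2}{\sqrt N\Lambda^{n_2-1}},\quad\dots,\quad
\frac{Y_k}{\sqrt N\Lambda^{n_k-1}} .
$$
All these matrices have Frobenius norm $\lesssim\beta_t^{-1/2}$, and the first has
entries bounded by one. By \eqref{words}, the others have entries $O(\psi)$ and
diagonals of bounded Euclidean norm. Since $\psi\le\theta^{-1}$, the first bound
in \eqref{deriv} follows.

Each of the indices $i,j$ occurs $k$ times in the product, so there are as many
factors in position $(i,i)$ as in position $(j,j)$. Split the product into blocks,
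each being either one factor in position $(i,j)$ or $(j,i)$, or a pair of factors
in positions $(i,i)$ and $(j,j)$. As a function of $(i,j)$, each block is bounded
and has $\ell^2$ norm $\lesssim\beta_t^{-1/2}$. This proves the second bound. If
$k\ge3$ there are at least two blocks, and the Cauchy--Schwarz inequality proves
the third.

\smallskip
\emph{IV: The drift.} Let $\cL=\partial_t+\frac12\Ex\,\partial_X^2$, where
$\partial_X$ is the derivative in the direction $X$ at a fixed point $(t,H)$. We
show that
\begin{equation}\label{drift}
\cL f=-\gamma_ff+O\Big(\frac1{\theta\beta_t}\Big),\qquad
\RE\gamma_f\ge0,\quad|\gamma_f|\le\frac8{\beta_t}\qquad(f\in\cF).
\end{equation}
For deterministic $Y_1,Y_2$, Definition~\ref{elliptic} gives
\begin{equation}\label{wick}
\Ex\tr(Y_1X'Y_2X'')=\rho'N\av{Y_1}\av{Y_2}
+O\Big(\frac1N\sum_{i,j}|(Y_1)_{ij}|\big(|(Y_2)_{ij}|+|(Y_2)_{ji}|\big)\Big).
\end{equation}
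Here $\rho'=\rho$ for $(X',X'')=(X,X)$, $\rho'=\bar\rho$ for $(X^*,X^*)$, and
$\rho'=1$ in the two mixed cases. The error is $O([Y_1][Y_2]/\beta_t)$. By
\eqref{term}, these errors contribute $O(1/(\theta\beta_t))$ to $\cL f$.

The main terms are of two kinds. If both derivatives fall on one factor $G$, they
produce $\rho gG^2$. Together with $\partial_tG=-\rho g_0G^2$, this replaces $G$ by
$\rho\,\delta g\,G^2$, and similarly for $G^*$. If they fall on the factors in
places $i<j$ of a trace $\av{G_1\cdots G_n}$, they produce
$\rho'\av{G_i\cdots G_j}\av{G_j\cdots G_nG_1\cdots G_i}$.

Consider (F1), and put $E_n=\psi\Lambda^n/(N\beta_t)$. By \eqref{long}, terms of
the first kind are $O(\theta E_n)$. Hence, up to errors $O(\theta^{n-1}E_n)$,
\begin{gather*}
\cL g=\rho b\,\delta g,\qquad \cL b=\rho b^2,\qquad \cL L=L^2,\\
\cL c=(2L+\rho b)c,\qquad \cL Q=4LQ+2\RE(\rho c^2).
\end{gather*}
Subtract \eqref{ode}. We get $\cL\,\delta w=\lambda\,\delta w+O(\theta^{n-1}E_n)$,
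where $\lambda$ equals, respectively,
$$
\rho b_t,\qquad2\rho b_t,\qquad2L_t,\qquad2L_t+\rho b_t,\qquad4L_t .
$$
Indeed, by (F1), \eqref{dL} and \eqref{long}, the terms left over satisfy
\begin{gather*}
|\delta b\,\delta g|\lesssim E_1,\qquad |\delta b|^2+|\delta L|^2\lesssim E_2,\qquad
(|\delta L|+|\delta b|)|c|\lesssim\theta^2E_3,\\
|\delta L|Q+|c\,\delta c|+|\delta c|^2\lesssim\theta^3E_4 .
\end{gather*}
In each case $|\lambda|\le nL_t$. Since $\dot\Lambda=L_t\Lambda$, we obtain
\eqref{drift} with $\gamma_f=nL_t-\lambda$.

For (F2) the only main term is
$\theta^{-1}\sqrt{N\beta}\,\rho\,\delta g\,x^*G^2y$. As
$|x^*G^2y|\le2/\beta_t$, it is $O(\psi^2/\beta_t)$. For (F3), the main terms of
$\cL\norm\xi^2$ are $L\norm\xi^2+O(|\delta g|\Lambda\norm\xi^2)$. Since
$\dot\beta_t=-L_t\beta_t$, the contribution to $\cL f$ is
$$
O\big((\theta\psi)^{-1}(|\delta L|+|\delta g|\Lambda)\big)=O(\theta\psi^2/\beta_t).
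$$
So \eqref{drift} holds for (F2) and (F3) with $\gamma_f=0$.

\smallskip
\emph{V: The probability of leaving $\Omega$.} Fix $D>0$. Choose an integer
$q\ge4$ with $\theta^{q-1}\ge N^{D+2}$, and put $a=\theta^{-1/(2q^2)}$. Then choose
an integer $p>q$ with $N^2a^{2p}\le N^{-D}$. Both integers can be taken independent
of $N$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\le1/2$ and
$\chi(s)=1$ for $s\ge1$. Define
$$
\Phi=\sum_{f\in\cF}|f|^{2p},\qquad V=\sum_{f\in\cF}|f|^{2p-q},\qquad F=\chi(\Phi),
$$
with $F=1$ where $G$ does not exist. Near such points $L$ is large, so $\Phi>1$.
Thus $F$ is smooth everywhere. Its derivatives are bounded and vanish outside
$\{\Phi<1\}$, which is a subset of $\Omega$.

On $\{\Phi<1\}$ we have $\Phi\le2F$. Since
$|f|^{2p-q}\le a^{-q}(|f|^{2p}+a^{2p})$, it follows that
\begin{equation}\label{V}
V+V^q\lesssim\theta^{1/2}(F+N^{-D}).
\end{equation}
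By the chain rule, a derivative of $F$ of order $k\le q$ is bounded by a constant
times a sum, over $1\le m\le k$ and $f_1,\dots,f_m\in\cF$, of
$\prod_l|f_l|^{2p-q}$ times products of moduli of derivatives of the $f_l$ of total
order $k$. If such a product has at least two factors, we sum it over $i,j$ by
the Cauchy--Schwarz inequality and the first two bounds in \eqref{deriv}. A single
factor of order at least three is covered by the third bound. In $\cL F$, the terms
with a single factor add up to
$2p\chi'(\Phi)\sum_f|f|^{2p-2}\RE(\bar f\cL f)$, which we bound from above by
\eqref{drift}. Together with \eqref{V}, this gives, at every $(t,H)$,
$$
\cL F+\sum_{k=3}^{q-1}\sum_{i,j}|\partial_{ij}^kF|\le
\frac{C(F+N^{-D})}{\theta^{1/2}\beta_t},\qquad
\max_{i,j}|\partial_{ij}^qF|\lesssim\theta^{1/2-q}.
$$
The first inequality remains true with any fixed constant in front of the sums.

Now differentiate $\Ex F(t,\sqrt tX)$ in $t$, and apply \eqref{cumulant} to the
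real coordinates of each $X_{ii}$ and each pair $(X_{ij},X_{ji})$. Their cumulants
of order $k$ are $O(N^{-k/2})$ and come with the factor $t^{k/2-1}\le1$. The terms
with $k=2$, together with $\partial_tF$, give $\Ex\cL F$. The remainders add up to
$O(N^2\theta^{1/2-q})=O(\theta^{-1/2}N^{-D})$. Hence
$$
\frac d{dt}\Ex F(t,\sqrt tX)\le
\frac C{\theta^{1/2}\beta_t}\big(\Ex F(t,\sqrt tX)+N^{-D}\big).
$$
We have $F(0,0)=0$ and $\theta^{-1/2}\int_0^1\beta_t^{-1}dt\to0$. Gronwall's
inequality gives
\begin{equation}\label{EF}
\Prob\big((t,\sqrt tX)\notin\Omega\big)\le\Ex F(t,\sqrt tX)\le N^{-D}
\qquad(0\le t\le1).
\end{equation}

\smallskip
\emph{VI: Conclusion.} On $\Omega$ we have
$\norm G\lesssim\Lambda\le\sqrt{N/\beta}\le N$. Let $t=1$ and recall that $\eps$
is arbitrarily small. Then (F2) and the bound
$|\delta g|\le\theta\psi\Lambda/N=\theta\sqrt\Delta/(N\beta^{3/2})$ give
\eqref{iso}. Further, $Q_1=\Delta/\beta^4$ and $|\delta Q|\le\theta^4\psi Q_1$.
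Finally, $L_1=L_0/\beta$ and $|\delta L|\le\theta^2\psi^3/\beta$, so it remains to
see that $\psi^2\lesssim L_0$. This is clear if $L_0\ge1/2$. Otherwise it follows
from \eqref{crude}, which gives $\Delta\le4Q_0\le4NL_0^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The matrix $X_N(z)/\sigma(z)$ is elliptic with correlation $\varrho/\sigma^2$, and
its moment bounds are uniform in $z$. So Proposition~\ref{path} applies at each
$z\in\bS_N$, and we only need to make it simultaneous.

With high probability $\norm{X^{(j)}}\le N$ for all $j$. On this event
$X_N,B_N,\sigma^{\pm1}$ and $\varrho$ are bounded by $N^C$ and are
$N^C$-Lipschitz on $\bS_N$, for some constant $C$. By Lemma~\ref{unique} and
$\beta\ge1/N$, the same holds for $M$, and hence for $M^{-1}$, $\beta$ and $\Delta$.
For unit vectors $u,v$, the numbers $\norm{M^*u}$, $\norm{Mv}$, $1-\beta$ and
$\Delta\ge\beta(1-\beta)^2/4$ are at least $N^{-C}$, after increasing $C$.

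Apply Proposition~\ref{path} at the points of an $N^{-C'}$-net of
$[0,1]\times\bS_N$ with polynomially many elements, where $C'$ is large. By the
norm bound in that proposition and the Neumann series, its conclusions extend
from the net to the whole set. This proves the theorem. It also shows that, with
high probability,
\begin{equation}\label{homotopy}
M_N(z)^{-1}+t\varrho(z)\av{M_N(z)}+\sqrt t\,X_N(z)
\quad\text{is invertible on }[0,1]\times\bS_N. \qedhere
\end{equation}
\end{proof}

\begin{proposition}\label{sharp}
{\rm(i)} If $\Delta(z)\ge2N\beta(z)^2$, then for large $N$ no matrix $G$ satisfies
both relations \eqref{schatten} with relative errors $o(1)$.

{\rm(ii)} In Proposition~\ref{path}, let $X$ be Gaussian with
$\Ex X_{ij}\overline{X_{kl}}=\delta_{ik}\delta_{jl}/N$ and
$\Ex X_{ij}X_{kl}=\rho\,\delta_{il}\delta_{jk}/N$. Then, for every $\eps'>0$ and
large $N$,
$$
\Prob\Big(|u^*(G-M)v|\ge\frac{\norm{M^*u}\,\norm{Mv}}{2\sqrt{N\beta}}\Big)
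\ge N^{-\eps'} .
$$
\end{proposition}

\begin{proof}
Part (i) follows from $\av{(GG^*)^2}\le N\av{GG^*}^2$.

For (ii), keep the notation of the proof of Proposition~\ref{path}. Normalise
$\norm{M^*u}=\norm{Mv}=1$ and put $\phi=u^*(G-M)v$. For this ensemble
\eqref{wick} has no error term. So, on $\Omega$,
$$
\cL|\phi|^2=\frac{\norm{G^*u}^2\norm{Gv}^2}N
+2\RE\big(\bar\phi\,\rho\,\delta g\,u^*G^2v\big)
=\frac{1+O(\theta\psi)}{N\beta_t^2}.
$$
By Gaussian integration by parts, the derivative of $\Ex(1-F)|\phi|^2$ along
$H=\sqrt tX$ equals $\Ex\cL((1-F)|\phi|^2)$. By \eqref{deriv}, \eqref{drift},
\eqref{V} and \eqref{EF}, the terms in which $F$ is differentiated have
expectation $O(N^{C-D})$, with $C$ independent of $D$. Since
$\int_0^1\beta_t^{-2}dt=1/\beta$, at $t=1$ we obtain
$N\beta\,\Ex(1-F)|\phi|^2=1+o(1)$. Where $F<1$ we have
$N\beta|\phi|^2\le\theta^2$. The probability in question is therefore at least
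$\theta^{-2}/2$.
\end{proof}

Part (i) concerns the asymptotics \eqref{schatten}. We do not claim that
eigenvalues appear near every point at which \eqref{criterion} fails.

\subsection{The spectrum}
The next theorem plays the role of \cite[Theorem 14]{PW}. The number of eigenvalues
that it counts may be of order $N$.

\begin{theorem}\label{count}
Assume {\rm(a1)} and {\rm(a2)}. With high probability the following holds for every
positively oriented Jordan curve $\Gamma\subset\bS_N$. The number of eigenvalues of
$X_N(z)+B_N(z)$ inside $\Gamma$ equals the winding number of $\det M_N(z)^{-1}$
around $0$ along $\Gamma$.
\end{theorem}

\begin{proof}
The matrix in \eqref{homotopy} is continuous in $(t,z)$. Its determinant is thus a
homotopy, avoiding $0$, between $\det M_N(z)^{-1}$ and the polynomial
$\det(X_N(z)+B_N(z))$. Apply the argument principle.
\end{proof}

\begin{remark}\label{blackbox}
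The condition $n\Psi\ll1$ of \cite{PW} cannot be dropped if only an entrywise limit
law is assumed. Let $n\to\infty$, $x=n^{-1/2}(e_1+\dots+e_n)$, $X=I-2xx^*$ and
$A=I_n\oplus0$. Then $\norm{X^{-1}-I}_{\max}=2/n$ and $K_N=2I_n$, but $(X+A)x=0$.
\end{remark}

\section{Random perturbations of matrices}\label{s3}

Let $W$ be a Wigner matrix, and let $A_N(z)$ be a polynomial as in (a2). For
$z\notin[-2,2]$ let $m=m(z)$ be the root of $m^2+zm+1=0$ with $|m|<1$. Put
$$
\beta_0=1-|m|^2,\qquad\gamma=|1-m^2|,\qquad T=A_N(1+mA_N)^{-1},\qquad
\widetilde M=m-m^2T .
$$
If $A_N=P_NC_NQ_N$ with $C_N$ invertible, then $T=P_NK_N^{-1}Q_N$, and
$\widetilde M$ is the limit found in \cite{PW}.

\begin{theorem}\label{lowrank}
Let $\widetilde\bS_N$ be the set of $z\notin[-2,2]$ such that $|z|\le N^\kappa$, $T$
exists, and
\begin{equation}\label{lowcond}
\gamma^{-2}+\norm T_F^2+\gamma^{-1}|\tr T|\,(1+\beta_0\norm T)\le N^{1-\tau}\beta_0 .
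\end{equation}
With high probability $W+A_N(z)-z$ has no eigenvalue in $\widetilde\bS_N$. For
deterministic $u,v$, simultaneously in $z\in\widetilde\bS_N$,
$$
\big|u^*\big((W+A_N(z)-z)^{-1}-\widetilde M\big)v\big|\prec
\Big(\frac1{\sqrt{N\beta_0}}+\frac{|\tr T|}{N\gamma}\Big)
\norm{\widetilde M^*u}\,\norm{\widetilde Mv}.
$$
\end{theorem}

\begin{proof}
Put $\eps=N^{-\tau}$. We have $\beta_0\le\gamma\le2$, and \eqref{lowcond} gives
$$
\av{TT^*}\le\eps\beta_0,\qquad|\av T|\le\eps\beta_0\gamma,\qquad
|\av T|\,\norm T\le\eps\gamma .
$$
Note that $\widetilde M^{-1}=A_N-z-m$. We look for the stable solution for
$(A_N-z,1)$ in the form $M=(1-s\widetilde M)^{-1}\widetilde M$, where
$\av M=m+s$. On the disc $|s|\le4|\av T|/\gamma$ we have $|s|\le4\eps\beta_0$ and
$|s|\norm{\widetilde M}\lesssim\eps$. The equation $\av M=m+s$ reads
$$
s\big(1-\av{\widetilde M^2}\big)+m^2\av T
=s^2\av{\widetilde M^3(1-s\widetilde M)^{-1}} .
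$$
Here $\av{\widetilde M^2}=m^2+O(\eps\gamma)$. The right-hand side is
$O\big(|s|^2(1+\norm T\av{TT^*})\big)=O(\eps\gamma|s|)$. By Rouch\'e's theorem there
is a root in the disc; if $\av T=0$ we take $s=0$.

Put $g=m+s$, $R=M-g$ and $\nu=\av{RR^*}$. The matrix $R$ is the traceless part of
$$
M-\frac m{1-sm}=-\frac{m^2}{1-sm}\,T(1-s\widetilde M)^{-1},
$$
so $\nu\lesssim\eps\beta_0$. Hence $\beta=1-|g|^2-\nu=\beta_0(1+O(\eps))$, and $M$
is stable. Also, $|1-g^2|$ and $|1-\av{M^2}|$ are $\gamma(1+O(\eps))$. Using
$\av R=0$ and $\norm R^2\le N\nu$, we get
\begin{gather*}
\av{M^2}=g^2+O(\nu),\qquad\av{M^2M^*}=g^2\bar g+O(\nu+N^{1/2}\nu^{3/2}),\\
\av{(MM^*)^2}=|g|^4+O(\nu+N\nu^2).
\end{gather*}
Moreover $\cD(gI,1)=|g|^4(1-|g|^4)|1-g^2|^{-2}\lesssim\beta_0\gamma^{-2}$. Apply
\eqref{compare} with $r=1$, $b'=g^2$ and $c'=g^2\bar g$, so that
$|\zeta|\lesssim1/\gamma$. As $\nu\lesssim\gamma$, this gives
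$$
\Delta\lesssim\beta_0\gamma^{-2}+\nu\gamma^{-2}+N\nu^2\lesssim\eps N\beta_0^2 .
$$
Thus Theorem~\ref{main} applies, with $\tau/2$ in place of $\tau$. To finish, use
$M-\widetilde M=s\widetilde M(1-s\widetilde M)^{-1}\widetilde M$,
$\norm{Mv}\le2\norm{\widetilde Mv}$ and
$\norm{M^*u}\le2\norm{\widetilde M^*u}$.
\end{proof}

\begin{remark}
Let $z$ be bounded and away from $\pm2$, and let $A_N(z)$ have rank at most $n$,
with $n\ge1$. Then \eqref{lowcond} follows from
$$
n(1+\norm T^2)\le N^{1-2\tau}\beta_0 .
$$
The rate $\Psi$ used in \cite{PW} is here of order $(N\beta_0)^{-1/2}$, so the
assumptions of that paper imply an inequality of this form with $n^2$ in place of
$n$. Where $\norm T$ is bounded, the rate $N^\alpha n\Psi$ improves to $\Psi+n/N$.
With $M$ in place of $\widetilde M$, the term $n/N$ disappears as well.
\end{remark}

For bounded rank, the rate $N^{-1/(2p)}$ of the outliers of a Wigner matrix is due
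to Rochet \cite{Rochet}; see also \cite[Theorem 16]{PW}. We now allow any rank and
a growing multiplicity.

\begin{theorem}\label{outlier}
Fix $p\ge1$ and $c,C>0$. Let $X$ be elliptic with correlation $\rho$, and let $A$
be deterministic with $\norm A\le N^\kappa$. Let $\xi$, with $|\xi|\le C$, be an
eigenvalue of $A$ of algebraic multiplicity $k\le N^{1-c}$. Suppose that for
$0<|\zeta-\xi|\le c$
$$
(A-\zeta)^{-1}=R(\zeta)-\sum_{j=1}^p\frac{J_j}{(\zeta-\xi)^j},
$$
where $R$ is holomorphic on the whole disc, $\norm{R(\zeta)},\norm{J_j}\le C$, and
$\av{R(\xi)R(\xi)^*}\le1-c$. Put $z_0=\xi-\rho\av{R(\xi)}$. Then there is a
constant $c'>0$ such that, with high probability, $X+A$ has exactly $k$
eigenvalues within distance $c'$ of $z_0$. They satisfy
$$
\max_{1\le l\le k}|\lambda_l-z_0|\prec(k/N)^{1/(2p)} .
$$
\end{theorem}

\begin{proof}
The matrix $J_1$ is the Riesz projection at $\xi$, and $J_j=(A-\xi)^{j-1}J_1$.
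Hence the $J_j$ have rank at most $k$, $\tr J_1=k$, $\tr J_j=0$ for $j\ge2$, and
$R'=R^2$. Let $r_1=N^\eps(k/N)^{1/(2p)}$ with $\eps>0$ small, and let $r_2$ be a
small constant depending on $c,C$. For $|\zeta-\xi|=r\in\{r_1,r_2\}$ put
$$
M=(A-\zeta)^{-1},\qquad z(\zeta)=\zeta-\rho\av M .
$$
Then $M^{-1}=A-z(\zeta)-\rho\av M$, and
$$
N^{-1}\norm{M-R(\xi)}_F^2\lesssim r^2+(k/N)r^{-2p}\le r^2+N^{-2p\eps}.
$$
So $\beta\ge c/2$. By \eqref{crude},
$\Delta\lesssim\norm M^2\lesssim r^{-2p}\le N^{1-2p\eps}$. Therefore $z(\zeta)$
lies in the set $\bS_N$ associated with $B_N(z)=A-z$ and $\tau=\eps$.

By Lemma~\ref{unique}, $z(\zeta)$ determines $M$, and hence $\zeta$. So the image
$\Gamma_r$ of the circle is a Jordan curve. Furthermore,
$$
z(\zeta)-z_0=a(\zeta-\xi)+O\Big(r^2+\frac k{Nr}\Big),\qquad
a=1-\rho\av{R(\xi)^2},\quad c\le|a|\le2,
$$
and the error is at most $cr/2$. Thus $\Gamma_r$ is positively oriented. Its
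interior contains the disc $|z-z_0|<cr/2$ and lies in the disc $|z-z_0|<3r$. The
function $\det M^{-1}=\det(A-\zeta)$ winds $k$ times along it. By
Theorem~\ref{count}, each of $\Gamma_{r_1}$ and $\Gamma_{r_2}$ encloses exactly $k$
eigenvalues with high probability. Take $c'=cr_2/4$.
\end{proof}

If $A$ has rank $n$, then $z_0=\xi+\rho/\xi+O(n/N)$, which recovers the usual
position of an outlier.

\section{Analysis of some random matrix polynomials}\label{s4}

If $B_N(z)$ is scalar, then $M=gI$, and
\begin{equation}\label{scalar}
\beta=1-\sigma^2|g|^2,\qquad
\Delta=(1-\beta)^2\,\frac{1-|\varrho g^2|^2}{|1-\varrho g^2|^2}.
\end{equation}

\begin{example}
Consider $X-z$ with $\rho\in[0,1]$. The points $z=-1/g-\rho g$, $0<|g|<1$, fill
the exterior of the limiting ellipse. By \eqref{scalar}, such a point with
$|z|\le N^\kappa$ lies in $\bS_N$ as soon as
$$
2(\beta+1-\rho)\le N^{1-\tau}\beta^2|1-\rho g^2|^2 .
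$$
For fixed $\rho<1$, all eigenvalues therefore lie within $O_\prec(N^{-1/2})$ of the
filled ellipse. Where $|1-\rho g^2|$ is bounded below, the distance is
$O_\prec\big(N^{-1}+\sqrt{(1-\rho)/N}\big)$, uniformly in $\rho$. For $\rho=1$ and
real $z$, the condition holds when $|z|-2\ge N^{-2/3+\tau}$.
\end{example}

\begin{example}
For $W+\ii e_1e_1^*-z$ and $z$ near $0$ in the upper half-plane, $\norm T$ is of
order $1/|z|$. Condition \eqref{lowcond} becomes
$|z|^2\IM z\gtrsim N^{-1+\tau}$. This is the region found in \cite{DE}. The
corresponding scale $N^{-1/3}$ is sharp for the GUE \cite{FKP}.
\end{example}

\begin{example}
Consider $z^2+zX^{(1)}+X^{(2)}$, with independent elliptic coefficients. Here
$\sigma^2=|z|^2+1$, $\varrho=\rho_1z^2+\rho_2$ and $\varrho g^2-z^2g+1=0$. Together
with \eqref{scalar}, this describes $\bS_N$ explicitly for Wigner, i.i.d.\ or mixed
coefficients. If $\rho_1=\rho_2=0$, then $g=z^{-2}$,
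$\beta=1-|z|^{-2}-|z|^{-4}$ and $\Delta\le1$. Points with $|z|>N^2$ are excluded by
the bound $\norm{X^{(j)}}\le N$. Hence, for every $\eps>0$ and with high
probability, all eigenvalues satisfy
$$
|\lambda|\le\Big(\frac{1+\sqrt5}2\Big)^{1/2}+N^{-1/2+\eps}.
$$
\end{example}

\end{document}
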